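# Agnostic Process Tomography by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic process tomography asks for an approximation of an arbitrary quantum channel that is nearly as good as the best one in a given class. Wadhwa, Lewis, Kashefi and Doosti introduced this task and solved it for Pauli strings, Pauli channels, juntas, low-degree processes, $\mathsf{QAC}^0$ channels and bounded-gate circuits. They also gave a reduction to agnostic state tomography. We give a short, self-contained proof of their whole table of guarantees. The main tool is a three-line inequality about nearest points in Euclidean space, which makes it unnecessary to compute or bound the optimal error of any class. Several bounds improve as a result. In particular, $k$-junta channels are learned with $\tilde O(16^k/\epsilon^2)$ queries, whatever the number of qubits, and unitary juntas are learned properly with error $\mathsf{opt}+\epsilon$ in place of $2\,\mathsf{opt}+\epsilon$.

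## 1 Introduction

Learning how a quantum system evolves is one of the basic tasks of quantum information, and without assumptions it takes exponentially many queries [2]. Efficient learners therefore restrict attention to a structured class of processes. A real device rarely belongs to such a class exactly, so one would like to compete with the best member of the class for every unknown process.

Wadhwa, Lewis, Kashefi and Doosti [1] named this task *agnostic process tomography*. Their main result is a collection of twelve learning guarantees, stated together in their Table 1 and proved class by class. This suggests the following question.

> *Is there one simple reason why these classes can be learned agnostically?*

For the classes defined by their Pauli structure, the reason is that every concept has few nonzero coefficients, or only diagonal ones. It is then enough to estimate the coefficients and return the nearest hypothesis. For the remaining classes, nearest means largest fidelity.

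Later work has extended [1] to $\mathsf{QAC}^0$ channels with more ancillas [3] and to proper learning of Clifford unitaries [4]. Sharper error bounds for bounded-gate circuits and for the reduction to state tomography have been announced in [5], and we claim no priority for our improvements in those two cases. Our aim is a simpler proof of the original result.

### 1.1 Agnostic Process Tomography

**Definition 1** ([1])**.** Fix a class $\mathcal C$ of $n$-qubit processes and a distance $\mathsf{err}$. For an unknown channel $\Phi$, let $\mathsf{opt}=\min_{\mathcal E\in\mathcal C}\mathsf{err}(\Phi,\mathcal E)$. A learner is *$\alpha$-agnostic* if, for every $\Phi$, with probability at least $1-\delta$ it outputs a hypothesis with error at most $\alpha\cdot\mathsf{opt}+\epsilon$. It is *proper* if the hypothesis lies in $\mathcal C$. An improper hypothesis may be any linear map.

We abbreviate this task APT. When $\Phi$ and all concepts are unitary, it is called *agnostic unitary estimation* (AUE).

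We assume $n\ge2$ and $0<\epsilon,\delta\le1/2$, and all class parameters are positive integers. Time is counted in the way implicit in [1]. One step is a query, a circuit of $O(n)$ gates, an operation on $O(n)$-bit labels, or an arithmetic operation. An $m\times m$ singular value decomposition takes $O(m^3)$ steps.

### 1.2 Our Results

**Main Theorem.** *The guarantees marked "here" in Table 1 hold. In every row, the error, query and time bounds are at least as strong as those in Table 1 of [1].*

**(a) Agnostic unitary estimation**

| Class | Error in [1] | Error here | Queries in [1] | Queries here | Time here |
|---|---|---|---|---|---|
| $G$-gate circuits (proper, $d_{\rm avg}$) | $\mathsf{opt}$ | $\mathsf{opt}$ | $\tilde O(G\log n/\epsilon^4)$ | same | inefficient |
| From state tomography | $\mathsf{opt}$ | $\mathsf{opt}$ | $N_{\rm st}$ | same | $t_{\rm st}$ |
| Pauli strings (proper, $d_{\rm avg}$) | $\mathsf{opt}$ | $\mathsf{opt}$ | $1/\epsilon^4$ | $1/\epsilon^2$ | $1/\epsilon^2$ |
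| $k$-juntas† (proper) | $2\,\mathsf{opt}$ | $\mathsf{opt}$ | $k\log n/\epsilon^4+k16^k/\epsilon^2$ | $4^kL/\epsilon^2$ | $16^k\binom nkL/\epsilon^2$ |
| Degree $d$† | $\mathsf{opt}$ | $\mathsf{opt}$ | $d(3n)^{2d}\log n/\epsilon^2$ | $d(3n)^{d}\log n/\epsilon^2$ | $d(3n)^{2d}\log n/\epsilon^2$ |

**(b) Agnostic process tomography**

| Class | Error in [1] | Error here | Queries in [1] | Queries here | Time here |
|---|---|---|---|---|---|
| $G$-gate circuits (proper, $d_{\rm avg}$) | $\mathsf{opt}^{1/4}$ | $\mathsf{opt}^{1/2}$ | $\tilde O(G\log n/\epsilon^4)$ | same | inefficient |
| From state tomography | $2^{1/4}\mathsf{opt}^{1/2}$ | $\mathsf{opt}$ | $N_{\rm st}$ | same | $t_{\rm st}$ |
| Pauli strings (proper) | $\mathsf{opt}$ | $\mathsf{opt}$ | $1/\epsilon^4$ | $1/\epsilon^2$ | $1/\epsilon^2$ |
| Pauli channels (proper) | $\mathsf{opt}$ | $\mathsf{opt}$ | $1/\epsilon^2$ | same | $1/\epsilon^2$ |
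| $k$-juntas | $\mathsf{opt}$ | $\mathsf{opt}$ | $k2^{12k}n^k\log n/\epsilon^4$ | $16^kL/\epsilon^2$ | $2^{8k}\binom nkL/\epsilon^2$ |
| Degree $d$ | $\mathsf{opt}$ | $\mathsf{opt}$ | $d(3n)^{4d}\log n/\epsilon^2$ | $d(3n)^{2d}\log n/\epsilon^2$ | $d(3n)^{4d}\log n/\epsilon^2$ |
| $\mathsf{QAC}^0$, size $s$, depth $d$ | $\mathsf{opt}$ | $\mathsf{opt}$ | $n^{O(\log^d(s^4/\epsilon^4))}$ | same | as queries |

**Table 1: Summary of results.** We omit the additive $\epsilon$ in the errors, and constants and a factor $\log(1/\delta)$ in the costs. The distance is $d_F$ unless marked otherwise, and $L=k+\log(1/\epsilon)$. The quantities $N_{\rm st}$ and $t_{\rm st}$ are the costs of a given state learner on $2n$ qubits at accuracy $\epsilon^2$.

Only the comparison for unitary juntas needs a calculation. For queries, use $4^k/\epsilon^3\le16^k/\epsilon^2+1/\epsilon^4$. The time bound in [1] is $O(kn^k\log n/\epsilon^4)$, and $16^k\binom nk\le 16^kn^k/k!=O(n^k)$.

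The two rows marked † use controlled queries to the unknown unitary $U$, as do the algorithms in [1]. It is suggested there that ordinary queries can simulate controlled ones, but this is impossible [6]. These two rows cannot hold with ordinary queries, because their distance depends on the global phase: $I$ and $-I$ are indistinguishable concepts with $d_F(I,-I)=\sqrt2$. All other rows use ordinary queries only.

### 1.3 Proof Ideas

For juntas, the proof in [1] has four stages. It bounds $\mathsf{opt}$ from below by the spectral weight outside the heaviest set of qubits. It estimates the weights of all sets. It analyses truncation to the apparently heaviest set. For unitaries, it then rounds the result to a unitary. Passing through weights, which are squared distances, costs $1/\epsilon^4$, and rounding costs the factor $2$. The Pauli and low-degree classes each have their own calculation of $\mathsf{opt}$.

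**Least squares.** We replace these arguments by one observation (Lemma 2). Which of two hypotheses is nearer to an estimate depends only on the coordinates where the two differ. So we may pretend that the estimate is exact everywhere else, and apply the triangle inequality. This is a form of the familiar basic inequality for least squares; see [7] for oracle inequalities of this kind in statistics. Our contribution is to notice that it does the work of the separate analyses in [1].

**Estimation.** One measurement with independent random phases replaces the Hadamard tests, SWAP tests and Clifford shadows of [1]. It is a variant of classical shadows [8], selective state tomography [9] and phase shadows [10]. With independent phases its moments can be read off directly, so no facts about designs are needed. Locating large coefficients by Bell sampling is also a known idea [11, 12], and it is combined with shadows in [13].

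**The remaining classes.** We keep the covering net of [14] for bounded-gate circuits, and the reduction of [1] to state tomography. For $\mathsf{QAC}^0$, the proof in [1] imports a concentration theorem from [15]. We prove what is needed in a few lines, using the gate-deletion idea of [15] (see also [16]).

We use no lemma of [1]. The outside facts are the inequalities of Chebyshev, Hoeffding and McDiarmid, the volume bound for nets, and two textbook formulas stated in Section 2.3.

### 1.4 Outlook

Proposition 1 also gives *proper* 1-agnostic learners for junta and low-degree channels with the query bounds above, since one may search the concept class itself. We do not analyse the time of that search. We also do not revisit the side results of [1] outside its Table 1, such as the Bohnenblust–Hille variant and the conjecture on Dykstra's algorithm. It would be interesting to determine the optimal dependence on $k$ for agnostic junta learning.

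## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $f|_B$ for the restriction of $f$ to the coordinates in $B$. The channel of a unitary $V$ is $\mathcal V$.

### 2.1 Choi state

For a superoperator $\Phi$ and a unitary $V$ on $n$ input qubits, let

$$J(\Phi)=\sum_{i,j}\Phi(|i\rangle\langle j|)\otimes|i\rangle\langle j|,\qquad v(\Phi)=2^{-n}J(\Phi),\qquad |v(V)\rangle=2^{-n/2}\sum_iV|i\rangle\otimes|i\rangle .$$

If $\Phi$ is a channel, then $v(\Phi)$ is a state, and one query prepares it.

### 2.2 Pauli and Fourier spectra

The Pauli strings $\sigma_x$ are indexed by $x\in\{0,1,2,3\}^n$. Let $|x|$ be the number of nonzero entries of $x$, and let $\mathcal P_S$ be the set of labels supported in $S\subseteq[n]$. The spectra $\hat A$ of an operator [11] and $\hat\Phi$ of a superoperator [17] are defined by

$$A=\sum_x\hat A_x\sigma_x,\qquad \Phi(\rho)=\sum_{x,y}\hat\Phi(x,y)\,\sigma_x\rho\,\sigma_y .$$

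Thus $\hat\Phi$ is the matrix of $v(\Phi)$ in the orthonormal Bell basis $\{|v(\sigma_x)\rangle\}$. A circuit of $O(n)$ gates maps $|v(\sigma_x)\rangle$ to $|x\rangle$. Hence **one query to a channel $\Phi$ gives one copy of the density matrix $\hat\Phi$.**

A *$k$-junta* acts as the identity outside some set $S$ of $k$ qubits. Its spectrum is supported in $\mathcal P_S$ for a unitary, and in $\mathcal P_S\times\mathcal P_S$ for a channel. A unitary or channel has *degree $d$* if its spectrum involves only labels with $|x|\le d$. The number of such labels is

$$D=\sum_{j\le d}3^j\binom nj\le2(3n)^d .$$

### 2.3 Distance metrics

For operators on $m$ qubits and superoperators on $n$ qubits, the normalized Frobenius distances are

$$d_F(A,B)=\frac{\|A-B\|}{\sqrt{2^{m+1}}}=\frac{\|\hat A-\hat B\|}{\sqrt2},\qquad d_F(\Phi,\Psi)=\frac{\|v(\Phi)-v(\Psi)\|}{\sqrt2}=\frac{\|\hat\Phi-\hat\Psi\|}{\sqrt2}.$$

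The average distance is given by $d_{\rm avg}(\Phi,\Psi)^2=\mathbb E_\phi\, d_{\rm tr}(\Phi(\phi),\Psi(\phi))^2$. Here $\phi=|\phi\rangle\langle\phi|$ is a Haar-random pure state and $d_{\rm tr}$ is the trace distance.

We use two standard formulas [18, 19]. For a state $\tau$ and an $n$-qubit operator $K$,

$$1-\langle\phi|\tau|\phi\rangle\le d_{\rm tr}(\phi,\tau)\le\sqrt{1-\langle\phi|\tau|\phi\rangle},\tag{1}$$

$$\mathbb E_\phi|\langle\phi|K|\phi\rangle|^2=\frac{|\operatorname{tr}K|^2+\operatorname{tr}K^\dagger K}{2^n(2^n+1)}.\tag{2}$$

The upper bound in (1) is an equality when $\tau$ is pure.

For the unknown channel $\Phi$ and a unit vector $\psi$ on $2n$ qubits, put $F(\psi)=\langle\psi|v(\Phi)|\psi\rangle$. Write $F(V)$ for $F(|v(V)\rangle)$. Let $\Psi_\psi$ be the superoperator with $v(\Psi_\psi)=|\psi\rangle\langle\psi|$, and let $\kappa=2^n/(2^n+1)$.

**Lemma 1 (Distances and fidelity).** *For every unit vector $\psi$ and unitary $V$,*

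$$d_F(\Phi,\Psi_\psi)^2=\tfrac12\big(1+\|v(\Phi)\|^2\big)-F(\psi),\tag{3}$$

$$\kappa(1-F(V))\le d_{\rm avg}(\Phi,\mathcal V)\le\sqrt{\kappa(1-F(V))}.\tag{4}$$

*If $\Phi$ is unitary, the upper bound in (4) is an equality, and so $d_{\rm avg}(\Phi,\mathcal V)=\sqrt\kappa\,d_F(\Phi,\mathcal V)$.*

*Proof.* Expanding the square gives (3). Let $K_j$ be Kraus operators of $\mathcal V^{-1}\Phi$, so that $F(V)=4^{-n}\sum_j|\operatorname{tr}K_j|^2$. The infidelity of $\Phi(\phi)$ and $\mathcal V(\phi)$ is $1-\sum_j|\langle\phi|K_j|\phi\rangle|^2$, which has mean $\kappa(1-F(V))$ by (2). Now apply (1), using $d_{\rm avg}\ge\mathbb E_\phi\, d_{\rm tr}$ for the lower bound. If $\Phi$ is unitary, then $\Phi(\phi)$ and $v(\Phi)$ are pure, which gives the last claim. ∎

## 3 Useful Lemmas

In the first lemma, $f$ is the true spectrum, $g$ is its estimate, $c$ is the best concept and $h$ is our hypothesis.

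**Lemma 2 (Least squares).** *Let $f,g,c,h$ be complex vectors such that $c$ and $h$ agree outside a set $B$ of coordinates. If $\|g-h\|\le\|g-c\|$, then*

$$\|f-h\|\le\|f-c\|+2\,\|(g-f)|_B\| .$$

*Proof.* Let $g'$ equal $g$ on $B$ and $f$ elsewhere. Coordinates outside $B$ contribute equally to the squared distances from any point to $h$ and to $c$. Hence $\|g'-h\|\le\|g'-c\|$, and

$$\|f-h\|\le\|f-g'\|+\|g'-c\|\le2\|f-g'\|+\|f-c\| .\qquad∎$$

To obtain $g$ we estimate entries of a density matrix $\rho$ on $q=O(n)$ qubits.

> **Algorithm 1: Snapshot of $\rho$ on a set $A\subseteq\{0,1\}^q$**
>
> 1. Measure one copy of $\rho$ in the computational basis, obtaining $w$.
> 2. Draw independent uniform phases $\omega_x\in\{1,i,-1,-i\}$ for $x\in A$. Set $\omega_x=1$ for $x\notin A$.
> 3. Apply $\operatorname{diag}(\bar\omega)$ and then $H^{\otimes q}$ to a second copy. Measure it, obtaining $z$.
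> 4. With $u_x=(-1)^{z\cdot x}\omega_x$, the snapshot is $R=|w\rangle\langle w|+uu^\dagger-I$.

We store only $w$, $z$ and the phases on $A$. A phase on one basis state takes $O(n)$ gates, so a snapshot takes $O(1+|A|)$ steps. Each entry of $R$ then takes $O(1)$ steps.

**Lemma 3 (Snapshots).**

1. *For $x,y\in A$, we have $|R_{xy}|\le1$ and $\mathbb E R_{xy}=\rho_{xy}$.*
2. *If $A=\{0,1\}^q$, then $\operatorname{Var}\langle\psi|R|\psi\rangle\le7$ for every unit vector $\psi$.*

*Proof.* Given $\omega$, outcome $z$ has probability $2^{-q}u^\dagger\rho u$. So for any function $\varphi$,

$$\mathbb E\,\varphi(u)=\mathbb E_0\big[(u^\dagger\rho u)\,\varphi(u)\big],\tag{5}$$

where $\mathbb E_0$ takes $z$ uniform and independent of $\omega$. Under $\mathbb E_0$, the $u_x$ with $x\in A$ are uniform fourth roots of unity, independent of each other and of the remaining coordinates. A monomial therefore has mean zero if some such $u_x$ has net exponent $\pm1$, $\pm2$ or $\pm3$.

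For part 1, $R_{xx}$ is the indicator of $w=x$. For $x\ne y$ we have $R_{xy}=u_x\bar u_y$, and

$$\mathbb E R_{xy}=\sum_{x',y'}\rho_{x'y'}\,\mathbb E_0[\bar u_{x'}u_{y'}u_x\bar u_y]=\rho_{xy},$$

since only the term $x'=x$, $y'=y$ survives.

For part 2, expand $\mathbb E_0|\langle\phi|u\rangle|^6$ for a unit vector $\phi$. A term survives only if its three conjugated indices are a rearrangement of the other three. The moment is thus at most $3!\,(\sum_x|\phi_x|^2)^3=6$. Hölder's inequality gives $\mathbb E_0\big[|\langle\phi|u\rangle|^2|\langle\psi|u\rangle|^4\big]\le6$. Writing $\rho$ as a mixture of pure states $\phi$ in (5), we get $\mathbb E|\langle\psi|u\rangle|^4\le6$. Finally, $\langle\psi|R|\psi\rangle=|\psi_w|^2+|\langle\psi|u\rangle|^2-1$, and the two random terms are independent with variances at most $1$ and $6$. ∎

Part 2 is used only for bounded-gate circuits.

**Lemma 4 (Estimating entries).** *Let $T$ be a set of entries of $\rho$, and let $0<\eta\le1/2$. With probability $1-\delta$, all entries in $T$ can be estimated to within $\eta$ in time $O(N|T|)$, using*

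$$N=O\Big(\eta^{-2}\log\frac{\min\{|T|,1/\eta\}}{\delta}\Big)$$

*copies of $\rho$.*

*Proof.* Let $A$ be the set of labels occurring in $T$, and average $O(\eta^{-2}\log(|T|/\delta))$ snapshots. Hoeffding's inequality for the real and imaginary parts, with a union bound, gives accuracy $\eta$.

For the other bound, first measure $m=\lceil\eta^{-2}\ln(2/(\eta^2\delta))\rceil$ copies in the computational basis. At most $\eta^{-2}$ labels have $\rho_{xx}>\eta^2$, and each is missed with probability at most $e^{-m\eta^2}$. So all of them are seen with probability at least $1-\delta/2$. In that event, if $x$ or $y$ is unseen, then $|\rho_{xy}|\le\sqrt{\rho_{xx}\rho_{yy}}\le\eta$, and we estimate this entry by $0$. Apply the first method, with failure probability $\delta/2$, to the at most $m^2$ remaining entries of $T$. ∎

With $\rho=\hat\Phi$, this estimates the spectrum of a channel. It also estimates the spectrum of a unitary $U$. One controlled query prepares $(|0\rangle|v(I)\rangle+|1\rangle|v(U)\rangle)/\sqrt2$, and in the Bell basis the $((1,x),(0,0^n))$ entry of this state's density matrix is $\hat U_x/2$.

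Now let $\mathcal H$ be a nonempty closed set of spectra. Suppose each has at most $r$ nonzero coordinates, all in a known set $T$.

> **Algorithm 2: Least squares over $\mathcal H$**
>
> 1. Estimate the unknown spectrum $f$ on $T$ to within $\eta=\epsilon/(2\sqrt r)$. Call the estimate $g$, and set $g=0$ outside $T$.
> 2. Return a point $h\in\mathcal H$ nearest to $g$.

**Proposition 1 (Sparse classes).** *Algorithm 2 is a 1-agnostic learner in $d_F$ for every class whose spectra lie in $\mathcal H$. It makes*

$$N=O\Big(\frac r{\epsilon^2}\log\frac{\min\{|T|,r/\epsilon\}}{\delta}\Big)$$

*queries, and its first step takes time $O(N|T|)$.*

*Proof.* The costs come from Lemma 4. Let $c$ be the spectrum of the best concept, and let $B$ be the union of the supports of $c$ and $h$. Then $B\subseteq T$ and $|B|\le2r$. By Lemma 2,

$$\|f-h\|/\sqrt2\le\mathsf{opt}+2\sqrt r\,\eta=\mathsf{opt}+\epsilon .\qquad∎$$

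## 4 Agnostic Unitary Estimation (AUE)

We begin with the two rows that use controlled queries. The other three rows of Table 1(a) are proved together with their channel versions in Sections 5.1–5.3.

### 4.1 Unitary $k$-juntas

**Theorem 1.** *Unitary $k$-juntas have a proper 1-agnostic learner in $d_F$ with $N=O(4^k\epsilon^{-2}\log(2^k/(\epsilon\delta)))$ controlled queries and time $O(4^k\binom nkN)$.*

*Proof.* Apply Proposition 1 to the class itself, with $r=4^k$ and $|T|\le4^k\binom nk$. It remains to find the nearest junta.

For $|S|=k$, view $A_S=\sum_{x\in\mathcal P_S}g_x\sigma_x$ as a $2^k\times2^k$ matrix, with singular value decomposition $W_1\Sigma W_2^\dagger$. For a unitary $V=V_S\otimes I$,

$$\|g-\hat V\|^2=\|g\|^2+1-2^{1-k}\operatorname{Re}\operatorname{tr}\big(W_2^\dagger V_S^\dagger W_1\Sigma\big).$$

Entries of a unitary have modulus at most $1$. So the real part of the trace is at most $\operatorname{tr}\Sigma$, with equality at $V_S=W_1W_2^\dagger$. Return this unitary for the set $S$ with the largest $\operatorname{tr}\Sigma$. Each set takes time $O(8^k)$. ∎

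### 4.2 Low-degree unitaries

**Theorem 2.** *Degree-$d$ unitaries have an improper 1-agnostic learner in $d_F$ with $N=O(D\epsilon^{-2}\log(D/\delta))$ controlled queries and time $O(DN)$.*

*Proof.* In Proposition 1, let $\mathcal H$ consist of all vectors supported in $T=\{x:|x|\le d\}$. Then $r=|T|=D$, and the nearest point is $g$. ∎

## 5 Agnostic Process Tomography (APT)

In this section $\Phi$ is an arbitrary channel, accessed by ordinary queries.

### 5.1 Bounded-gate circuits

**Theorem 3.** *Let $\mathcal C$ be the class of circuits of $G$ two-qubit gates, with $\mathsf{opt}$ measured in $d_{\rm avg}$. Using $O\big((G\log(nG/\epsilon)+\log(1/\delta))/\epsilon^4\big)$ queries, one can find $V\in\mathcal C$ such that, with probability $1-\delta$,*

$$d_{\rm avg}(\Phi,\mathcal V)\le\sqrt{\mathsf{opt}}+\epsilon .$$

*If $\Phi$ is unitary, the bound is $\mathsf{opt}+\epsilon$.*

*Proof.* Put $\gamma=\epsilon^2/(6G)$. The group $U(4)$ lies in the operator-norm unit ball of a real space of dimension $32$. By the volume bound, it contains a $\gamma$-net of size at most $(3/\gamma)^{32}$. The circuits built from this net form a set $M\subseteq\mathcal C$ with $|M|\le(n^2(3/\gamma)^{32})^G$. Rounding each gate moves a circuit by at most $G\gamma$ in operator norm, and so changes $F$ by at most $2G\gamma=\epsilon^2/3$.

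Take snapshots of $v(\Phi)$ on all labels. By Lemma 3 and Chebyshev's inequality, the mean of $\langle v(V)|R|v(V)\rangle$ over $O(\epsilon^{-4})$ snapshots is within $\epsilon^2/3$ of $F(V)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the median of $O(\log(|M|/\delta))$ such means has this accuracy for all $V\in M$ at once, with probability $1-\delta$.

Return the $V\in M$ with the largest estimate. Then $F(V)\ge F(V^*)-\epsilon^2$, where $V^*$ is the best concept. By (4),

$$d_{\rm avg}(\Phi,\mathcal V)^2\le\kappa(1-F(V^*))+\epsilon^2 .$$

By Lemma 1, the first term on the right is at most $\mathsf{opt}$, and it equals $\mathsf{opt}^2$ if $\Phi$ is unitary. ∎

### 5.2 APT from agnostic state tomography

**Theorem 4.** *Let $\mathcal C$ be a class of unitaries whose Choi states lie in a class $\mathcal D$ of pure states. Suppose an algorithm, given copies of any state $\rho$, outputs with probability $1-\delta$ a pure state $\psi$ satisfying*

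$$\langle\psi|\rho|\psi\rangle\ge\max_{\phi\in\mathcal D}\langle\phi|\rho|\phi\rangle-\epsilon^2 .$$

*Then $\mathcal C$ has an improper 1-agnostic learner, in the distance $d_F$ between superoperators, with the same costs. This holds for both APT and AUE.*

*Proof.* Run the algorithm on $v(\Phi)$ and return $\Psi_\psi$. We have $F(\psi)\ge F(V)-\epsilon^2$ for every $V\in\mathcal C$. So (3) gives $d_F(\Phi,\Psi_\psi)^2\le\mathsf{opt}^2+\epsilon^2$. ∎

### 5.3 Pauli strings and Pauli channels

A Pauli channel applies a Pauli string drawn from some distribution. Its spectrum is the diagonal matrix of that distribution.

**Theorem 5.** *Pauli strings and Pauli channels each have a proper 1-agnostic learner in $d_F$ with $N=O(\epsilon^{-2}\log(1/\delta))$ queries and time $O(N)$. If $\Phi$ is unitary, the learner for Pauli strings is also 1-agnostic in $d_{\rm avg}$.*

*Proof.* Measuring $\hat\Phi$ samples from $p_x=\hat\Phi(x,x)$. Let $\tilde p$ be the empirical distribution of $N$ samples, tallied in a trie. Then

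$$\mathbb E\|\tilde p-p\|^2=\sum_xp_x(1-p_x)/N\le1/N .$$

Changing one sample changes $\|\tilde p-p\|$ by at most $\sqrt2/N$. McDiarmid's inequality [20] therefore gives $\Pr[\|\tilde p-p\|>N^{-1/2}+t]\le e^{-Nt^2}$. For the stated $N$, we get $\|\tilde p-p\|\le\epsilon/\sqrt2$ with probability $1-\delta$.

Set $g=\operatorname{diag}(\tilde p)$ and return the nearest concept. For Pauli channels this is $g$ itself, and for Pauli strings it is the most frequent sample. Lemma 2, with $B$ the diagonal, bounds the error by $\mathsf{opt}+\sqrt2\|\tilde p-p\|\le\mathsf{opt}+\epsilon$. The last claim follows from $d_{\rm avg}=\sqrt\kappa\,d_F$. ∎

### 5.4 Junta channels

**Theorem 6.** *The class of $k$-junta channels has an improper 1-agnostic learner in $d_F$ with $N=O(16^k\epsilon^{-2}\log(2^k/(\epsilon\delta)))$ queries and time $O(16^k\binom nkN)$.*

*Proof.* In Proposition 1, let $\mathcal H$ consist of all matrices supported in some block $\mathcal P_S\times\mathcal P_S$ with $|S|=k$. Then $r=16^k$ and $|T|\le16^k\binom nk$. The nearest point keeps the block of $g$ with the largest norm and sets the rest to zero. ∎

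### 5.5 Low-degree channels

**Theorem 7.** *Degree-$d$ channels have an improper 1-agnostic learner in $d_F$ with $N=O(D^2\epsilon^{-2}\log(D/\delta))$ queries and time $O(D^2N)$.*

*Proof.* In Proposition 1, let $\mathcal H$ consist of all matrices supported in $T=\{(x,y):|x|,|y|\le d\}$. Then $r=|T|=D^2$, and the nearest point is $g$. ∎

### 5.6 $n$-to-1 $\mathsf{QAC}^0$ channels

A $\mathsf{QAC}^0$ circuit of size $s$ and constant depth $d$ has $s$ multi-qubit CZ gates, arranged in $d$ layers of disjoint gates, together with arbitrary single-qubit gates. Its $n$-to-1 channel appends $a$ ancillas in state $|0^a\rangle$, applies the circuit, and keeps the last qubit.

Here $\Phi$ is an arbitrary $n$-to-1 channel. As in the proof in [1], the error is $d_F$ between Choi representations, viewed as $(n+1)$-qubit operators. The superoperator normalization multiplies all these distances by $2^{(1-n)/2}\le1$, so the result holds for it too.

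**Lemma 5 (Deleting wide gates).** *For every such $\mathsf{QAC}^0$ channel $\mathcal E$ and integer $\ell\ge1$, there is an operator $J'$, with Pauli spectrum supported in $\{x:|x|\le\ell^d+1\}$, such that*

$$d_F(J(\mathcal E),J')^2\le6s^22^{a-\ell}.$$

*Proof.* Delete from the circuit $U$ every CZ gate on more than $\ell$ qubits. Call the new circuit $U'$, its channel $\mathcal E'$, and put $J'=J(\mathcal E')$. A CZ gate on $j$ qubits differs from the identity by twice a projector of rank $2^{n+a-j}$. Removing gates one at a time gives $\|U-U'\|\le2s\cdot2^{(n+a-\ell)/2}$.

Expanding the output qubit in the Pauli basis,

$$J(\mathcal E)=\frac12\sum_{P\in\{I,X,Y,Z\}}P\otimes M_P^{\mathsf T},\qquad M_P=\langle0^a|\,U^\dagger P_{\rm out}U\,|0^a\rangle .$$

Define $M'_P$ in the same way from $U'$. Each layer of $U'$ multiplies the size of an operator's support by at most $\ell$. So $M'_P$ acts on at most $\ell^d$ qubits, which proves the claim about the spectrum.

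Next, $M_I=M'_I$. For the other three Paulis, $\|M_P-M'_P\|\le2\|U-U'\|$, since passing to a submatrix does not increase the norm. Therefore

$$\|J(\mathcal E)-J'\|^2=\frac12\sum_P\|M_P-M'_P\|^2\le6\|U-U'\|^2\le24s^22^{n+a-\ell}.$$

Divide by $2^{n+2}$. ∎

**Theorem 8.** *The $n$-to-1 $\mathsf{QAC}^0$ channels of size $s$ and depth $d$ with $a\le2\log_2(s/\epsilon)$ ancillas have an improper 1-agnostic learner with query and time complexity $n^{O(\log^d(s^4/\epsilon^4))}\log(1/\delta)$.*

*Proof.* Let $\ell=\lceil\log_2(24s^4/\epsilon^4)\rceil$ and $T=\{x\in\{0,1,2,3\}^{n+1}:|x|\le\ell^d+1\}$. By Lemma 5, the best concept is within $\epsilon/2$ of an operator $J'$ whose spectrum $c$ is supported in $T$. Hence $d_F(J(\Phi),J')\le\mathsf{opt}+\epsilon/2$.

The spectrum of $J(\Phi)$ is $f_x=\frac12\operatorname{tr}(\sigma_xv(\Phi))$. For each $x\in T$, measure $\sigma_x$ on $O(|T|\epsilon^{-2}\log(|T|/\delta))$ copies of $v(\Phi)$. By Hoeffding's inequality, with probability $1-\delta$ this gives estimates satisfying $|g_x-f_x|\le\epsilon/(4\sqrt{|T|})$ throughout $T$.

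Set $g=0$ outside $T$ and return $\sum_xg_x\sigma_x$. Lemma 2, with $h=g$ and $B=T$, bounds the error by

$$d_F(J(\Phi),J')+\sqrt2\,\epsilon/4\le\mathsf{opt}+\epsilon .$$

The cost is $O(|T|^2\epsilon^{-2}\log(|T|/\delta))$. This has the stated form because $|T|=n^{O(\ell^d)}$ and $\epsilon^{-2}\le2^\ell$. ∎

Theorems 1–8, together with $D\le2(3n)^d$, give every row of Table 1. This proves the Main Theorem.
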